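\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Hf}{\mathfrak{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{The exact failure exponent of a class of sparse Johnson--Lindenstrauss
transforms and sharp bounds on their extreme singular values}
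\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}
Dzahini and Wild gave a sufficient condition for an $s$-hashing-like matrix to be a
Johnson--Lindenstrauss transform. Such a matrix has $n$ rows, independent entries in
$\{0,\pm s^{-1/2}\}$, and $s$ nonzeros per column on average. We determine its
worst-case failure probability up to an absolute constant factor, for all $n$, all
$s\in(0,n]$ and all distortions $\eps\in(0,1/2]$. This probability has order
$e^{-nI}/\sqrt{1+nI}$, where $I$ is the smaller of an explicit binomial rate and an
explicit chi-square rate. For $s\le n/3$ the same exponent holds on subspaces. With
probability at least $1-2de^{-nI}$, a given $d$-dimensional subspace is embedded with
distortion at most $\eps+\sqrt{(d-1)/n}$, provided this number is at most $1/2$. The
exponent, the coefficient of the square root and the power of $d$ in the prefactor are
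each optimal. Explicit tail bounds at the Bai--Yin edges follow for the extreme singular
values, at every sparsity and every aspect ratio.

\section{Introduction}
A Johnson--Lindenstrauss transform (JLT; see Definition~\ref{def:jlt}) is a random matrix
that is likely to preserve the length of any vector chosen in advance. The name refers to
the following result~\cite{JL}.

\begin{lemma}[Johnson--Lindenstrauss]
Let $N\ge1$ and $\eps,\delta\in(0,1/2)$. Some random matrix $\Hf\in\R^{n\times N}$ with
$n=O(\eps^{-2}\ln(1/\delta))$ satisfies
$\pr(|\,\|\Hf x\|-1|>\eps)\le\delta$ for each unit vector $x\in\R^N$.
\end{lemma}

Given $q\ge2$, let the $X_{ij}$ be independent copies of a variable $X$, and set
\begin{equation}\label{eq:ens}
\Hf=\frac1{\sqrt n}(X_{ij})\in\R^{n\times N},\qquad
\pr\big(X=\sqrt{q/2}\big)=\pr\big(X=-\sqrt{q/2}\big)=\frac1q,\qquad
\pr(X=0)=1-\frac2q .
\end{equation}
A column has $s=2n/q$ nonzeros on average. Dzahini and Wild~\cite{DW} call $\Hf$ an
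\emph{$s$-hashing-like matrix}. Their main theorem says that it is a JLT when
\begin{equation}\label{eq:DW}
n\ge \frac{C_1q^2}{\ln^2(q/2+1)}\,\frac{\ln(2/\delta)}{\eps^2},
\qquad\text{that is,}\qquad
s^2\ge\frac{4C_1n}{\ln^2(n/s+1)}\,\frac{\ln(2/\delta)}{\eps^2},
\end{equation}
where $C_1$ is an absolute constant.

\medskip\noindent{\bf Main goal.}
We replace~\eqref{eq:DW} by a condition that is necessary as well as sufficient, with the
exact dependence on $q$ and $\eps$. We then pass from one vector to a subspace, which
amounts to bounding two extreme singular values.

\medskip\noindent{\bf Background from random matrix theory.}
Consider an $n\times d$ matrix with i.i.d.\ entries of mean zero, unit variance and finite
fourth moment, divided by $\sqrt n$. When $d/n\to y\in(0,1)$, its extreme singular values
tend almost surely to $1\pm\sqrt y$. This is the Bai--Yin law~\cite{BY}. For Gaussian entries
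there is a version in fixed dimensions: all singular values are within $\sqrt{d/n}+\eps$ of~$1$
with probability at least $1-2e^{-n\eps^2/2}$~\cite{DS}. For fixed $d$, Fey, van der Hofstad
and Klok~\cite{FHK} expressed the large deviation rates of the extreme singular values as
infima over unit vectors. Their most explicit evaluations for large $d$ concern $\pm1$
entries. Finding the worst-case failure exponent of~\eqref{eq:ens} requires solving such a
problem over spheres of all dimensions.

\medskip\noindent{\bf Related works.}
Achlioptas~\cite{Ach} treated $q\in\{2,6\}$, and Garivier and Pilliat~\cite{GP} obtained the
classical Gaussian guarantee for a class of laws that includes all $q\le6$. For larger $q$,
the results of~\cite{Mat,GP} assume that the input vector is well spread. Jeong, Li, Plan and
Y\i lmaz~\cite{JLPY} found the optimal dependence of such bounds on the sub-Gaussian norm.
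Applied to~\eqref{eq:ens}, their theorem already improves~\eqref{eq:DW} to
$n\ge Cq\eps^{-2}\ln(2/\delta)$, with an unspecified~$C$. Lower bounds on the sparsity of
matrices with independent entries appear in~\cite{Mat,DKS,GP}. So the linear order in $q$ is
known, and our concern is the exact answer. Sharp constants have been found, in limiting
regimes, for the best of all distributions~\cite{BGK} and for matrices with exactly $s$
nonzeros per column~\cite{Sko}. The latter matrices need only
$s=O(\eps^{-1}\ln(1/\delta))$~\cite{KN}.

For subspaces, the closest result with explicit constants is due to Webb and
Lynch-Davies~\cite{WL}. It covers all matrices with independent centered isotropic rows of
sub-Gaussian constant $K$, and it has no dimensional prefactor. Its leading thresholds are
$1\pm K\sqrt{d/n}$. These are optimal in that generality, but for~\eqref{eq:ens} the constant
$K$ has order $\sqrt{q/\ln q}$. Universality and comparison
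theorems~\cite{BvH,CDDR,Tro} and entropy methods~\cite{Tik} give bounds suited to sparse
matrices, without identifying the failure exponent. Heidary~\cite{Hei} proved the
Nelson--Nguyen conjecture for a model with exactly $s$ nonzeros per column, and
Section~\ref{sec:3} builds on the operator method of that paper.

\medskip\noindent{\bf Our contributions.}
Put $b=q/2=n/s$ and $\ell=(1-\eps)^2$, and define
\begin{equation}\label{eq:rates}
\begin{gathered}
B_b(\eps)=\frac{\ell}{b}\ln\ell+\Big(1-\frac\ell b\Big)\ln\frac{b-\ell}{b-1},\qquad
G(\eps)=\eps+\frac{\eps^2}2-\ln(1+\eps),\\
I=I(q,\eps)=\min\{B_b(\eps),G(\eps)\},
\end{gathered}
\end{equation}
with $B_1=+\infty$. The rate $B_b$ describes a column with too few nonzeros. The rate $G$
describes the expansion of a vector with many equal coordinates.

Theorem~\ref{thm:main} shows that the worst-case failure probability has order
$e^{-nI}/\sqrt{1+nI}$ over the whole range of parameters of~\cite{DW}. Up to a constant factor,
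no vector is worse than these two. Theorem~\ref{thm:threshold} deduces that the threshold for
the JLT property is
\[
nI=\ln(1/\delta)-\tfrac12\ln\ln(e/\delta)+O(1).
\]
Theorem~\ref{thm:sub} keeps the exponent $I$ on subspaces for every $q\ge6$, with the
thresholds $1\pm\sqrt{(d-1)/n}$, and Proposition~\ref{prop:opt} shows that it is sharp in
three separate senses. For $q<6$ and $d\ge2$ we obtain only the exponent $I(6,\eps)$, which is
at least $(1-2\eps/3)I(q,\eps)$. Corollary~\ref{cor:sv} bounds the extreme singular values
of $\Hf$ itself.

\medskip\noindent{\bf Organization.}
Section~\ref{sec:2} treats one vector and Section~\ref{sec:3} treats subspaces and singular
values. Two calculus inequalities are checked in the Appendix.

\section{Sparse random matrices as Johnson--Lindenstrauss transforms: the exact
condition}\label{sec:2}
We write $\|\cdot\|$ for Euclidean and $L^2$ norms, $\|\cdot\|_F$ for the Frobenius norm, and
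$\preceq$ for the order of quadratic forms. No relation between $n$ and $N$ is assumed.

\subsection{The ensemble and its rates}
\begin{definition}\label{def:jlt}
Let $\eps\in(0,1/2]$ and $\delta\in(0,1)$. The matrix $\Hf$ is a JLT if
$\pr(|\,\|\Hf x\|-1|>\eps)\le\delta$ for every unit vector $x\in\R^N$. The worst-case failure
probability of~\eqref{eq:ens} is
\[
\cF(n,q,\eps)=\sup_{N\ge1}\ \sup_{x\in\R^N,\ \|x\|=1}\pr\big(|\,\|\Hf x\|-1|>\eps\big).
\]
\end{definition}

Throughout,
\[
\beta=\max\{b,3\},\qquad \nu=\beta-1,\qquad a=\max\{b,3-\eps\}.
\]
For any $b>1$, let $\lambda_b(\eps)=\frac1b\ln\frac{b-\ell}{(b-1)\ell}$. Direct computation gives
\begin{equation}\label{eq:ids}
\begin{gathered}
\lambda_b=\int_\ell^1\frac{dv}{v(b-v)},\qquad
B_b=\int_\ell^1\frac{(v-\ell)\,dv}{v(b-v)},\qquad
B_b'(\eps)=2(1-\eps)\lambda_b(\eps),\\
e^{\lambda_b\ell}\Big(1-\frac1b+\frac1be^{-b\lambda_b}\Big)=e^{-B_b}.
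\end{gathered}
\end{equation}
In particular $\lambda_b$ and $B_b$ decrease in $b$.

\begin{proposition}\label{prop:rates}
For $q\ge2$ and $\eps\in(0,1/2]$:
\begin{itemize}
\item[(i)] $B_{3-\eps}(\eps)>G(\eps)$;
\item[(ii)] $2\eps/\nu\le\lambda_a\le4\eps/\nu$;
\item[(iii)] $\frac{2\eps^2}{\nu}\big(1-\frac{2\eps}3\big)\le B_\beta\le I\le
\min\{B_a,\frac2\nu G\}\le\frac{2\eps^2}\nu$.
\end{itemize}
In particular $I=B_b$ when $q\ge6$.
\end{proposition}
\begin{proof}
Part (i) is checked in the Appendix. Since $w(\beta-w^2)\le\nu$ on $[0,1]$,
\[
\lambda_a\ge\lambda_\beta=\int_{1-\eps}^1\frac{2\,dw}{w(\beta-w^2)}\ge\frac{2\eps}\nu .
\]
Also $\lambda_a\le-2\ln(1-\eps)/(a-1)\le 3\eps/(a-1)$ and $a-1\ge3\nu/4$. This proves (ii).
In the same way,
\[
\frac{4\eps(1-\eps)}\nu\le B_\beta'\le\frac{-4(1-\eps)\ln(1-\eps)}\nu
\le\frac2\nu(2\eps-\eps^2)\le\frac2\nu G'\le\frac{4\eps}\nu .
\]
Integration gives the two outer inequalities in (iii), and $B_\beta\le 2G/\nu\le G$.
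As $B_\beta\le B_b$, we get $B_\beta\le I$. We have $I\le2G/\nu$ because either $\nu=2$ or
$b=\beta$. We have $I\le B_a$ because either $a=b$ or (i) applies.
\end{proof}

\subsection{Extremal Laplace transforms and sparse Johnson--Lindenstrauss transforms}
We state the two results of this section first, and then develop the tools for their proofs.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that for all $n\ge1$, $q\ge2$ and $\eps\in(0,1/2]$,
\[
\cF(n,q,\eps)\le2e^{-nI}\qquad\text{and}\qquad
\frac{c\,e^{-nI}}{\sqrt{1+nI}}\le\cF(n,q,\eps)\le\frac{C\,e^{-nI}}{\sqrt{1+nI}} .
\]
If $I=B_b$, and in particular if $q\ge6$, the lower bound holds for a coordinate vector.
\end{theorem}

\begin{theorem}\label{thm:threshold}
Let $\eps\in(0,1/2]$, $\delta\in(0,1)$ and
$L_\delta=\ln(1/\delta)-\frac12\ln\ln(e/\delta)$. There is an absolute constant $C'$ with the
following properties.
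\begin{itemize}
\item[(i)] If $nI\ge\min\{\ln(2/\delta),L_\delta+C'\}$, then $\Hf$ is a JLT for every $N$.
This is the case whenever
\begin{equation}\label{eq:simple}
\min\{n,2s\}\ge\frac{\ln(2/\delta)}{\eps^2(1-2\eps/3)} .
\end{equation}
\item[(ii)] If $nI\le L_\delta-C'$, then $\Hf$ fails to be a JLT for all large $N$, and for
all $N$ if $q\ge6$.
\end{itemize}
\end{theorem}

\begin{remark}
Condition~\eqref{eq:DW} makes $s$ grow with $n$, whereas~\eqref{eq:simple} does not.
By Proposition~\ref{prop:rates}(iii), the threshold is $s\sim\ln(1/\delta)/(2\eps^2)$ when
$\eps$, $\delta$ and $s/n$ tend to zero. Some upper limit on $\eps$ is needed in
Theorem~\ref{thm:main}. Indeed, for $q=2$ the vector $(1,1)/\sqrt2$ is mapped to zero with
probability $2^{-n}$, while $G(\eps)>\ln2$ for $\eps$ near~$1$.
\end{remark}

Fix a unit vector $x$ and let $S=\sum_jx_jX_{1j}$ and $Z=S^2$. Then $\|\Hf x\|^2$ is the average
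of $n$ independent copies of $Z$, and
\begin{equation}\label{eq:mom}
\E Z=1,\qquad \E Z^2=3+(b-3)\sum_jx_j^4\le\beta .
\end{equation}
Expansion is controlled by a variant of the moment comparison of Achlioptas~\cite{Ach}.

\begin{lemma}\label{lem:up}
For $0\le\lambda<1/\nu$ we have $\E e^{\lambda Z}\le(1-\nu\lambda)^{-1/\nu}$.
\end{lemma}
\begin{proof}
For $k\ge1$ we have $\E X^{2k}=b^{k-1}\le(\beta/3)^{k-1}(2k-1)!!$, and odd moments vanish.
Expand $S^{2k}$ and compare it term by term with the same sum of standard Gaussian variables.
This gives
\[
\E Z^k\le\Big(\frac\beta3\Big)^{k-1}(2k-1)!!=\prod_{r=1}^{k-1}\frac{(2r+1)\beta}3
\le\prod_{r=1}^{k-1}(1+\nu r),
\]
where the last step uses $(r-1)(\beta-3)\ge0$. Now sum the exponential series.
\end{proof}

The next lemma controls contraction. For $q\ge6$ it is the two-point comparison of
Bennett~\cite{Ben}. For $q<6$ the coordinate vector has the \emph{smallest} value of $\E Z^2$,
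so that comparison no longer suffices, and we use moments of $S$ up to order eight.

\begin{lemma}\label{lem:low}
For $\eps\in(0,1/2]$ and $\lambda=\lambda_a(\eps)$ we have
$\E e^{-\lambda Z}\le1-\frac1a+\frac1ae^{-a\lambda}$.
\end{lemma}
\begin{proof}
{\it Step 1 (interpolation).}
Let $f(z)=e^{-\lambda z}$. The right side of the claim is $\E f(Z_0)$, where $Z_0\in\{0,a\}$ has
mean $1$ and second moment $a$. In terms of divided differences, put $c_2=f[0,a,a]>0$ and
$R(z)=-f[0,a,a,z]>0$. Then $f(z)+z(z-a)^2R(z)$ is a quadratic polynomial with leading
coefficient $c_2$. Hence
\begin{equation}\label{eq:interp}
\E f(Z)-\E f(Z_0)=c_2(\E Z^2-a)-\E\big[Z(Z-a)^2R(Z)\big].
\end{equation}
We are done if $\E Z^2\le a$. Otherwise $a<3$ by~\eqref{eq:mom}. Put $\tau=3-a\in(0,\eps]$ and
$\sigma=3-b\in[\tau,2]$, and let $w=(\sigma/\tau)\sum_jx_j^4$. Then
\[
\E Z^2-a=\tau(1-w),\qquad \sum_jx_j^8\le\sum_jx_j^4\le w<1 .
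\]

{\it Step 2 (an eighth-moment inequality).}
Let $k_r$ be the cumulants of $S$. Then
\[
\E Z^2=3+k_4,\quad \E Z^3=15+15k_4+k_6,\quad \E Z^4=105+210k_4+28k_6+35k_4^2+k_8 ,
\]
and $k_4=-\tau w$. The eighth cumulant of $X$ is
\[
b^3-63b^2+420b-630=90-69\sigma-54\sigma^2-\sigma^3=:\kappa(\sigma).
\]
Since $\kappa(\sigma)\le\kappa(\tau)$ and $\kappa(\tau)>0$, we have
$k_8=\kappa(\sigma)\sum_jx_j^8\le\kappa(\tau)w$. Put $z_0=22+2\tau$ and
$m_0=90+19\tau^2+2\tau^3$. With this choice of $z_0$ the cumulant $k_6$ cancels below, and
$w^2\le w$ gives
\begin{equation}\label{eq:eight}
\E\big[Z(Z-a)^2(z_0-Z)\big]=m_0-(69+38\tau+3\tau^2)\tau w-35\tau^2w^2-k_8\ge m_0(1-w).
\end{equation}

{\it Step 3 (a linear minorant of $R$).}
We have $f[z,a,a]=\lambda^2e^{-\lambda a}\int_0^1(1-v)e^{\lambda av}e^{-\lambda zv}\,dv$.
Let $z>0$ and $u=\lambda z$. The two exponentials in the integral are monotone in opposite
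directions, so Chebyshev's association inequality gives
\[
\frac{f[z,a,a]}{c_2}\le\int_0^12(1-v)e^{-uv}\,dv=\frac{2(e^{-u}-1+u)}{u^2}\le\frac1{1+u/3}.
\]
The last step holds because $6-4u+u^2-(6+2u)e^{-u}$ is convex and has a double zero at $0$.
Therefore $R(z)=(c_2-f[z,a,a])/z\ge c_2/(z+3/\lambda)$. The Appendix shows that
\begin{equation}\label{eq:app}
\tau(z_0-z)(z+3/\lambda)\le m_0\qquad(z\ge0).
\end{equation}
Thus $R(z)\ge c_2\tau(z_0-z)/m_0$. By~\eqref{eq:eight}, the last expectation
in~\eqref{eq:interp} is at least $c_2\tau(1-w)$, so~\eqref{eq:interp} is nonpositive.
\end{proof}

The square root in Theorem~\ref{thm:main} comes from exponential tilting, as
in~\cite{BR,Tal}. We need a form that is uniform in $x$. We use the following inequality of
Esseen~\cite{Ess}. If $Y_1,Y_2,\dots$ are i.i.d., then $Y_1+\dots+Y_n$ falls in a given interval
of length one with probability at most $C(n\,\E\min\{1,(Y_1-Y_2)^2\})^{-1/2}$, where $C$ is
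absolute.

\begin{lemma}\label{lem:tilt}
Let $C_0\ge1$, $\rho\in(0,1]$ and $\psi\ge\rho/C_0$. Let $Y,Y_1,Y_2,\dots$ be i.i.d.\ with
\[
\E Y=0,\qquad \E Y^2\le C_0\rho,\qquad \E e^{3Y/2}\le1+C_0\rho,\qquad \E e^Y\le e^\psi .
\]
Then $\pr(\sum_{i\le n}Y_i\ge nh)\le Ce^{-n(h-\psi)}/\sqrt{1+n\rho}$ for all $h$ and $n$,
where $C$ depends only on $C_0$.
\end{lemma}
\begin{proof}
All constants below depend only on $C_0$. Markov's inequality suffices if $n\rho\le1$ or if
$\E e^Y\le e^{\psi/2}$. Otherwise $\varphi(y)=e^y-1-y$ satisfies $\E\varphi(Y)\ge\rho/(2C_0)$.
For large $K$ and $|y|>K$ we have $\varphi(y)\le(y^2+\varphi(3y/2))/K$. Hence
$\E[\varphi(Y);|Y|>K]\le2C_0\rho/K$. Fixing $K$ large gives $\E[Y^2;|Y|\le K]\ge c_1\rho$.
For a sufficiently large $K'\ge K$,
\[
\E\big[(Y_1-Y_2)^2;|Y_1|,|Y_2|\le K'\big]
\ge2\Big(1-\frac{C_0}{K'^2}\Big)c_1\rho-2\Big(\frac{C_0\rho}{K'}\Big)^2\ge c_1\rho .
\]
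Tilt the law of each $Y_i$ by the density $e^Y/\E e^Y$, which is bounded below on
$\{|Y|\le K'\}$. Under the tilted law, $\tilde\E\min\{1,(Y_1-Y_2)^2\}\ge c'\rho$. With
$\Sigma=\sum_{i\le n}Y_i$,
\[
\pr(\Sigma\ge nh)=(\E e^Y)^n\,\tilde\E[e^{-\Sigma};\Sigma\ge nh]
\le e^{-n(h-\psi)}\sum_{r\ge0}e^{-r}\,\tilde\pr(r\le\Sigma-nh<r+1).
\]
Esseen's inequality finishes the proof.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
{\it Upper bounds.} Let $\rho=\eps^2/\nu$, so that $I\le2\rho$. Note that $\Var Z\le\nu$.

For expansion, put $t=(1+\eps)^2$, $\lambda=(1-1/t)/\nu$, $Y=\lambda(Z-1)$ and $h=\lambda(t-1)$.
Then $\eps\le\nu\lambda\le\min\{2\eps,5/9\}$. Lemma~\ref{lem:up} gives $\E e^Y\le e^\psi$ with
\[
\psi=-\lambda-\nu^{-1}\ln(1-\nu\lambda)\ge\rho/2,\qquad h-\psi=2G/\nu\ge I .
\]
Also $\E Y^2\le4\rho$. Since $3\nu\lambda/2\le5/6$, the same lemma gives
$\E e^{3Y/2}\le1+O(\rho)$.

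For contraction, put $\lambda=\lambda_a$, $Y=\lambda(1-Z)$ and $h=\lambda(1-\ell)$.
Lemma~\ref{lem:low} and~\eqref{eq:ids} give $\E e^Y\le e^\psi$ with
\[
\psi=h-B_a=\int_\ell^1\frac{(1-v)\,dv}{v(a-v)}\ge\frac{(1-\ell)^2}{2\nu}\ge\frac\rho2,
\qquad h-\psi=B_a\ge I .
\]
By Proposition~\ref{prop:rates}(ii), $\E Y^2\le16\rho$. The inequality $e^{-z}\le1-z+z^2/2$ for
$z\ge0$ gives $\E e^{3Y/2}\le\exp(9\lambda^2\beta/8)\le1+O(\rho)$.

In each case the failure event is contained in $\{\sum_iY_i\ge nh\}$. Markov's inequality gives
$\cF\le2e^{-nI}$, and Lemma~\ref{lem:tilt} gives the second upper bound.

{\it Lower bound when $I=B_b$.} By Proposition~\ref{prop:rates}(i), $b>3-\eps\ge5/2$.
For a coordinate vector, $s\|\Hf x\|^2$ has the law $\mathrm{Bin}(n,p)$ with $p=1/b$. Let
$D(u)=u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}$, so that $B_b=D(\ell p)$. Zubkov and
Serov~\cite{ZS} proved that
\[
\pr(\mathrm{Bin}(n,p)\le k)\ge\Phi\big(-\sqrt{2nD(k/n)}\big)\qquad\text{for integers }0\le k<np,
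\]
where $\Phi$ is the standard normal distribution function. Take $k=\lceil\ell s\rceil-1$, so
that this event is a failure. Since $\ell\ge1/4$ and $p\le2/5$,
\[
nD(k/n)-nI=\int_k^{\ell s}\ln\frac{s(n-v)}{v(n-s)}\,dv
\le\int_k^{\ell s}\Big(\ln\frac{20}3+\ln\frac{\ell s}v\Big)dv\le\ln\frac{20}3+1<3 .
\]
The claim follows from $\Phi(-u)\ge ce^{-u^2/2}/(1+u)$ for $u\ge0$.

{\it Lower bound when $I=G$.} Take $x=N^{-1/2}(1,\dots,1)$ and let $N\to\infty$. The central
limit theorem gives $\cF\ge\pr(\chi_n^2/n>t)$ with $t=(1+\eps)^2$. By Stirling's formula, the
density of $\chi^2_n/n$ at $v$ is at least $c\sqrt n\,v^{-1}e^{-n(v-1-\ln v)/2}$. On the
interval of length $1/(\sqrt n+n\eps)$ starting at $t$, we have $v\le4$ and
$n(v-1-\ln v)/2\le nG+2$. Hence $\cF\ge c'e^{-nG}/(1+\eps\sqrt n)$. It remains to use
$G\ge\eps^2/2$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:threshold}}
\begin{proof}
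Let $\omega(u)=u+\frac12\ln(1+u)$. Theorem~\ref{thm:main} says that
$\ln(1/\cF)=\omega(nI)+O(1)$. Since $\frac12\ln(1/\delta)\le L_\delta\le\ln(1/\delta)$, we also
have $\ln(1/\delta)=\omega(L_\delta)+O(1)$. Both parts now follow from $\omega'\ge1$ and
$\cF\le2e^{-nI}$, since a bad vector stays bad when padded with zeros.
Condition~\eqref{eq:simple} implies $nI\ge\ln(2/\delta)$ by Proposition~\ref{prop:rates}(iii),
because $2n/\nu\ge\min\{n,2s\}$.
\end{proof}

\section{Extreme singular values: non-asymptotic bounds and asymptotic
optimality}\label{sec:3}
Fix a subspace $V\subseteq\R^N$ of dimension $d$, where $1\le d\le n$. Let $s_1(V)$ and $s_d(V)$
be the maximum and the minimum of $\|\Hf x\|$ over unit vectors $x\in V$. Put
\[
\varrho=\sqrt{(d-1)/n},\qquad
\Delta(v)=\big(v-(1-\varrho)^2\big)\big(v-(1+\varrho)^2\big).
\]

\subsection{Non-asymptotic bounds on the extreme singular values}
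\begin{theorem}\label{thm:tails}
Let $q\ge2$. For $t>(1+\varrho)^2$,
\begin{equation}\label{eq:top}
\pr\big(s_1(V)^2\ge t\big)\le
d\exp\Big(-\frac n\nu\int_{(1+\varrho)^2}^t\frac{\sqrt{\Delta(v)}}v\,dv\Big).
\end{equation}
For $0<t<(1-\varrho)^2$,
\begin{equation}\label{eq:bot}
\pr\big(s_d(V)^2\le t\big)\le
d\exp\Big(-\frac{2n}\beta\int_t^{(1-\varrho)^2}
\artanh\frac{\sqrt{\Delta(v)}}{1-\varrho^2+(1-2/\beta)v}\,dv\Big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:sub}
Let $q\ge6$, $\eps>0$ and $\eps+\varrho\le1/2$. With probability at least
$1-2d\,e^{-nI(q,\eps)}$,
\[
(1-\varrho-\eps)\|x\|\le\|\Hf x\|\le(1+\varrho+\eps)\|x\|\qquad\text{for all }x\in V .
\]
For $2\le q<6$ the same holds with $I(6,\eps)$ in place of $I(q,\eps)$.
\end{theorem}

Let $\Pi$ be the orthogonal projection onto $V$ and let $\xi_i=(X_{ij})_{j\le N}$. Consider the
random operators
\[
M_i=\Pi\xi_i\xi_i^\top\Pi,\qquad W=\sum_{i=1}^nM_i
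\]
on $V$. The extreme eigenvalues of $W$ are $ns_1(V)^2$ and $ns_d(V)^2$. Following
Heidary~\cite{Hei}, we let $W$ act by multiplication on the finite-dimensional Hilbert space
$\cH$ of $V$-valued functions of the entries, with $\|f\|^2=\E\|f(X)\|^2$. The key observation
that $k$ occupied sites contribute an amount additive in $d$ and $k$ is also
from~\cite{Hei}. Lemmas~\ref{lem:oplow} and~\ref{lem:opup} are versions of it that lose nothing
in the exponent $I$.

A \emph{grading} is a self-adjoint operator $\cN$, defined on a $W$-invariant subspace of $\cH$
containing the constant functions, with the following properties. Its eigenvalues are
nonnegative integers, it vanishes on constants, and $W=W_0+J+J^*$, where $W_0$ commutes with
$\cN$ and $J$ raises the eigenvalue of $\cN$ by one. We then write
\[
W(c)=W_0+c\,(J+J^*).
\]
The first lemma turns an operator inequality into a tail bound. It uses conjugation by
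exponential weights, in the manner of Combes--Thomas~\cite{CT} and Davies~\cite{Dav}.

\begin{lemma}\label{lem:weight}
Fix a grading, a sign $\pm$, a number $t$, and $\theta_0\in(0,\infty]$. Suppose that continuous
functions $\gamma>0$ and $k\ge0$ on $[0,\theta_0)$ satisfy
\[
\pm\big(W(\cosh\theta)-nt\big)\preceq\gamma(\theta)\big(\cN-nk(\theta)\big).
\]
Then the random operator $T=\pm(W-nt)$ on $V$ has a nonnegative eigenvalue with probability at
most $d\exp(-2n\int_0^{\theta_0}k(\theta)\,d\theta)$.
\end{lemma}
\begin{proof}
Fix $\theta_1\in(0,\theta_0)$ and a unit vector $x\in V$, viewed as a constant function. Let
$u(\theta)=\int_\theta^{\theta_1}\gamma^{-1}$ and $f_\theta=e^{\theta\cN}e^{u(\theta)T}x$. The
symmetric part of $e^{\theta\cN}We^{-\theta\cN}=W_0+e^\theta J+e^{-\theta}J^*$ is
$W(\cosh\theta)$. Therefore
\[
\frac{d}{d\theta}\|f_\theta\|^2
=2\ip{f_\theta}{(\cN-\gamma^{-1}e^{\theta\cN}Te^{-\theta\cN})f_\theta}
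\ge2nk(\theta)\|f_\theta\|^2 .
\]
Since $f_{\theta_1}=x$, we get $\|e^{u(0)T}x\|^2\le\exp(-2n\int_0^{\theta_1}k)$. The sum of the
left side over an orthonormal basis of $V$ is $\E\tr e^{2u(0)T}$, which dominates the
probability in question. Let $\theta_1\uparrow\theta_0$.
\end{proof}

The two edges need different gradings. For the lower edge we count the rows on which a function
depends.

\begin{lemma}\label{lem:oplow}
There is a grading such that, for all $c\ge1$ and $\tau\in(0,1]$,
\[
W(c)\succeq(1-c\tau)(n-\cN)-(c/\tau-1)(d-1+\nu\cN).
\]
\end{lemma}
\begin{proof}
{\it Step 1 (reduction).}
Let $\mathsf E_i$ be expectation over row $i$, let $\mathsf F_i=1-\mathsf E_i$, and let
$\cN=\sum_i\mathsf F_i$ on $\cH$. The operator $M_i$ commutes with $\mathsf E_j$ for $j\ne i$, and
$\mathsf E_iM_i\mathsf E_i=\mathsf E_i$. Put $\bar M_i=M_i-1$ and
$C_i=\mathsf E_iM_i\mathsf F_i=\mathsf E_i\bar M_i$. Then $\cN$ is a grading, with
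$W_0=\sum_i(\mathsf E_i+\mathsf F_iM_i\mathsf F_i)$ and $J=\sum_iC_i^*$.

Testing $M_i\succeq0$ on $\mathsf F_if-C_if$ shows that
$\ip{\mathsf F_if}{M_i\mathsf F_if}\ge\|C_if\|^2$. Hence
\begin{align*}
\ip f{W(c)f}&\ge\sum_i\big(\|\mathsf E_if\|^2+\|C_if\|^2+2c\ip{\mathsf E_if}{C_if}\big)\\
&\ge(1-c\tau)\sum_i\|\mathsf E_if\|^2-(c/\tau-1)\sum_i\|C_if\|^2 .
\end{align*}
As $\sum_i\mathsf E_i=n-\cN$, it remains to prove that $\sum_iC_i^*C_i\preceq d-1+\nu\cN$.

For $U\subseteq\{1,\dots,n\}$, let $\cH_U$ be the range of
$\prod_{i\in U}\mathsf F_i\prod_{i\notin U}\mathsf E_i$. These spaces decompose $\cH$
orthogonally, and each $C_i^*C_i$ preserves them. The operator $C_i$ vanishes on $\cH_U$ if
$i\notin U$, and maps $\cH_U$ into $\cH_{U\setminus\{i\}}$ if $i\in U$. Passing to adjoints, it
suffices to show that
\begin{equation}\label{eq:dual}
\Big\|\sum_{i\in U}\bar M_if_i\Big\|^2\le(d-1+\nu|U|)\sum_{i\in U}\|f_i\|^2
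\end{equation}
whenever $f_i$ does not depend on row $i$.

{\it Step 2 (diagonal and cross terms).}
For a unit vector $x\in V$,
\[
\E\|\bar M_ix\|^2=\E\big[\|\Pi\xi_i\|^2\ip{\xi_i}x^2\big]-1
=d+1+(b-3)\sum_j\Pi_{jj}x_j^2\le d-1+\nu .
\]
So $\|\bar M_if_i\|^2\le(d-1+\nu)\|f_i\|^2$.

The cross terms are controlled by the covariance of the entries of $M_i$, a parameter that
plays a similar role in~\cite{BBvH}. For a symmetric matrix $D$,
\[
\Var(\xi_i^\top D\xi_i)=2\sum_{j\ne l}D_{jl}^2+(b-1)\sum_jD_{jj}^2\le\nu\|D\|_F^2 .
\]
By duality, $\|\E[g\bar M_i]\|_F^2\le\nu\,\E g^2$ for every scalar function $g$ of $\xi_i$.
Let $i\ne j$ and condition on all other rows. Then $f_i$ depends only on $\xi_j$, and $f_j$
only on $\xi_i$. In an orthonormal basis of $V$, independence and the Cauchy--Schwarz inequality
give
\[
\E\ip{\bar M_if_i}{\bar M_jf_j}
=\sum_{r,u,v}\E\big[\bar M_i^{ru}f_j^v\big]\,\E\big[\bar M_j^{rv}f_i^u\big]
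\le\nu\big(\E\|f_i\|^2\,\E\|f_j\|^2\big)^{1/2}.
\]
Averaging over the other rows bounds the cross term by $\nu\|f_i\|\|f_j\|$. So the left side
of~\eqref{eq:dual} is at most $(d-1)\sum_i\|f_i\|^2+\nu(\sum_i\|f_i\|)^2$,
and~\eqref{eq:dual} follows.
\end{proof}

For the upper edge we grade by half the polynomial degree. When $q>6$, the direct estimate for
the degree-lowering part exceeds the bound we need. The degree-raising part has a surplus of the
same size, and a diagonal weight $\eta$ trades one against the other.

\begin{lemma}\label{lem:opup}
There is a grading such that, for all $c\ge1$ and $\tau\in(0,1]$,
\[
W(c)\preceq(1+c\tau)(n+\nu\cN)+(1+c/\tau)(d-1+\nu\cN).
\]
\end{lemma}
\begin{proof}
{\it Step 1 (the grading).}
The functions $h_0=1$, $h_1=X$ and $h_2=(X^2-1)/\sqrt{b-1}$ form an orthonormal basis of the
functions of $X$. (Omit $h_2$ if $b=1$.) Define $Lh_0=0$, $Lh_1=h_0$ and $Lh_2=\sqrt{b-1}\,h_1$.
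Multiplication by $X$ equals $L+L^*$, and
\begin{equation}\label{eq:ladder}
\begin{aligned}
L^*L&=\mathrm{diag}(0,1,b-1)\preceq\mathrm{diag}(0,1,\nu),\\
[L,L^*]&=\mathrm{diag}(1,b-2,1-b)\preceq\mathrm{diag}(1,\nu-1,1).
\end{aligned}
\end{equation}
Let $L_{ij}$ be $L$ acting on the entry $X_{ij}$. On the product basis, let $\mathsf u_i$ and
$\mathsf v_i$ count the factors $h_1$ and $h_2$ in row $i$. Put
$\cN_i=\mathsf u_i/2+\mathsf v_i$ and $\cN=\sum_i\cN_i$. We work on the $W$-invariant subspace
$\cH^{\rm ev}$ of functions that are even in each row, where all $\mathsf u_i$ are even.

Let $\cK_i$ be the space of scalar functions that are odd in row $i$ and even in the other
rows, and let $\cK=\bigoplus_i\cK_i$. Write $f_j$ for the coordinates of $f\in\cH^{\rm ev}$ in
$\R^N$, and define $A_\pm:\cH^{\rm ev}\to\cK$ by
\[
(A_+f)_i=\sum_jL_{ij}^*f_j,\qquad (A_-f)_i=\sum_jL_{ij}f_j .
\]
Then $W=(A_++A_-)^*(A_++A_-)$, and $A_\pm$ changes $\cN$ by $\pm1/2$. So $\cN$ is a grading with
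$J=A_-^*A_+$, and
\begin{equation}\label{eq:Wc}
\ip f{W(c)f}=\|A_+f\|^2+\|A_-f\|^2+2c\ip{A_+f}{A_-f}.
\end{equation}
On $\cK_i$, where $\mathsf u_i$ is odd, define the diagonal operators
\[
\mathsf m=\cN_i+\tfrac12\ge1,\qquad \mathsf e=\tfrac12(\nu-2)(\mathsf u_i-1),\qquad
\eta=\frac{\mathsf e}{\nu\mathsf m}\in[0,1).
\]
They satisfy
\begin{equation}\label{eq:balance}
\mathsf u_i+\nu\mathsf v_i=1+\nu(\mathsf m-1)-\mathsf e,\qquad
(\nu-1)\mathsf u_i+\nu\mathsf v_i=\nu\mathsf m-1+\mathsf e .
\end{equation}

{\it Step 2 (raising).}
The adjoint of the $i$th component of $A_+$ sends $g\in\cK_i$ to $\Pi(L_{ij}g)_j$.
By~\eqref{eq:ladder} and~\eqref{eq:balance}, the squared norm of this function is at most
\[
\ip g{(\mathsf u_i+\nu\mathsf v_i)g}\le\ip g{(1-\eta)(1+\nu(\mathsf m-1))g}.
\]
So the $i$th component of $(1-\eta)^{-1/2}A_+$ has squared norm at most $1+\nu r$ on
$\{\cN_i=r\}$. It maps these spaces into the mutually orthogonal spaces $\{\mathsf m=r+1\}$.
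Summing over $i$ gives
\begin{equation}\label{eq:Aplus}
\|(1-\eta)^{-1/2}A_+f\|^2\le\ip f{(n+\nu\cN)f}.
\end{equation}

{\it Step 3 (lowering).}
For $g=(g_i)\in\cK$ we have $A_-^*g=\Pi(\sum_iL_{ij}^*g_i)_j$. Operators at different entries
commute, so
\[
\|A_-^*g\|^2=\sum_{i,j}\Pi_{jj}\ip{g_i}{[L_{ij},L_{ij}^*]g_i}
+\sum_{i,i'}\sum_{j,j'}\Pi_{jj'}\ip{L_{i'j'}g_i}{L_{ij}g_{i'}} .
\]
Since $0\le\Pi_{jj}\le1$ and $\tr\Pi=d$, the first sum is at most
$\sum_i\ip{g_i}{(d+(\nu-2)\mathsf u_i)g_i}$. Since $\Pi$ is a contraction, the term $(i,i')$ of
the second sum is at most $\frac12\sum_j(\|L_{i'j}g_i\|^2+\|L_{ij}g_{i'}\|^2)$. So the second
sum is at most $\sum_i\ip{g_i}{\sum_{i'}(\mathsf u_{i'}+\nu\mathsf v_{i'})g_i}$.

For $i'\ne i$ use $\mathsf u_{i'}+\nu\mathsf v_{i'}\le\nu\cN_{i'}$, and for $i'=i$
use~\eqref{eq:balance}. As $\mathsf m\le\cN+\frac12$, we obtain
\[
\|A_-^*g\|^2\le\ip g{\big(d-1+\nu(\cN+\tfrac12)+\mathsf e\big)g}
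\le\ip g{(1+\eta)\big(d-1+\nu(\cN+\tfrac12)\big)g}.
\]
The operator $A_-$ maps $\{\cN=r\}$ into $\{\cN=r-\frac12\}$. Taking adjoints on each of these
spaces gives
\begin{equation}\label{eq:Aminus}
\|(1+\eta)^{-1/2}A_-f\|^2\le\ip f{(d-1+\nu\cN)f}.
\end{equation}

{\it Step 4 (recombination).}
For real $y,z$ and $\eta\in[0,1)$,
\[
y^2+z^2+2cyz\le\frac{1+c\tau}{1-\eta}\,y^2+\frac{1+c/\tau}{1+\eta}\,z^2 .
\]
Indeed, after subtracting $y^2+z^2$, the two coefficients on the right are positive, and their
product is
\[
\frac{c\tau+\eta}{1-\eta}\cdot\frac{c/\tau-\eta}{1+\eta}
=\frac{c^2-\eta^2+c\eta(1/\tau-\tau)}{1-\eta^2}\ge c^2 .
\]
Apply this to each coordinate of $\cK$ in~\eqref{eq:Wc}, and use~\eqref{eq:Aplus}
and~\eqref{eq:Aminus}.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:tails}}
\begin{proof}
The upper sign refers to~\eqref{eq:top} and the lower sign to~\eqref{eq:bot}. Let
$Q=\sqrt{\varrho^2+\nu k}$. Let $P=\sqrt{1+\nu k}$ for the upper sign and $P=\sqrt{1-k}$ for the
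lower sign. The function $P\pm Q$ is strictly monotone in $k$, and there is a unique $k_t>0$ at
which it equals $\sqrt t$. For $0<k\le k_t$ we have $\tau:=Q/P\in(0,1)$, and we define
$\theta\ge0$ by
\begin{equation}\label{eq:curve}
P^2+Q^2\pm2PQ\cosh\theta=t .
\end{equation}
With $c=\cosh\theta$, the partial derivative of the left side in $k$ is $\pm\gamma_\pm$, where
\[
\gamma_+=\nu(2+c\tau+c/\tau)>0,\qquad
\gamma_-=1-c\tau+\nu(c/\tau-1)\ge c(1/\tau-\tau)>0 .
\]
So $\theta$ decreases strictly from some $\theta_0\in(0,\infty]$ to $0$, and it has a continuous
inverse $k(\theta)$ on $[0,\theta_0)$.

With this $\tau$, the bound of Lemma~\ref{lem:opup} (respectively Lemma~\ref{lem:oplow}) is an
affine function of $\cN$. It has slope $\pm\gamma_\pm$, and by~\eqref{eq:curve} it equals $nt$
at $\cN=nk$. So Lemma~\ref{lem:weight} applies.

It remains to compute the integral. Let $\Delta_k(v)=(P^2+Q^2-v)^2-4P^2Q^2$, so that
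$\Delta_0=\Delta$. By~\eqref{eq:curve},
$\theta(k)=\pm\int_{(P\pm Q)^2}^t\Delta_k(v)^{-1/2}\,dv$. Tonelli's theorem gives
\[
\int_0^{\theta_0}k(\theta)\,d\theta=\int_0^{k_t}\theta(k)\,dk
=\pm\int_{(1\pm\varrho)^2}^t\int_0^{k_v}\frac{dk}{\sqrt{\Delta_k(v)}}\,dv ,
\]
and $k_v$ is the first positive zero of $k\mapsto\Delta_k(v)$.

For the upper sign, $\Delta_k(v)=\Delta(v)-4\nu vk$, so the inner integral is
$\sqrt{\Delta(v)}/(2\nu v)$. For the lower sign, put $p=1/\beta$ and
$E=1-\varrho^2+(1-2p)v$. Then
\begin{equation}\label{eq:disc}
\Delta_k(v)=(E-\beta k)^2-\big(E^2-\Delta(v)\big),\qquad
E^2-\Delta(v)=4v\big[(1-p)(1-pv)+p\varrho^2\big]>0 ,
\end{equation}
so the inner integral is $\beta^{-1}\artanh(\sqrt{\Delta(v)}/E)$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:sub}}
\begin{proof}
By Proposition~\ref{prop:rates}, the claimed exponent is $B_\beta(\eps)$ in both cases.

{\it Largest singular value.}
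In~\eqref{eq:top}, substitute $v=w^2$, where $w=w_0+\varrho$, $w_0=1+u$ and $0<u<\eps$. Then
\[
\Delta(w^2)=(w_0^2-1)\big((w_0+2\varrho)^2-1\big)\ge(w_0^2-1)(w^2-1).
\]
Hence $\sqrt{\Delta(w^2)}/w\ge w_0-1/w_0=G'(u)$. For every $\eps>0$, with no restriction on
$\eps+\varrho$, we obtain
\begin{equation}\label{eq:topG}
\pr\big(s_1(V)\ge1+\varrho+\eps\big)\le d\,e^{-2nG(\eps)/\nu}.
\end{equation}
For $\eps\le1/2$ we have $2G/\nu\ge B_\beta$.

{\it Smallest singular value.}
In~\eqref{eq:bot}, substitute $v=w^2$, where $w=w_0-\varrho$ and $w_0=1-u$. With $p=1/\beta$,
identity~\eqref{eq:disc} gives, for $0<\eps<1-\varrho$,
\begin{equation}\label{eq:botw}
\pr\big(s_d(V)\le1-\varrho-\eps\big)\le
d\exp\Big(-4pn\int_0^\eps w\arsinh\frac\zeta w\,du\Big),
\end{equation}
where $\zeta>0$ is given by
\[
\zeta^2=\frac{(1-w_0^2)(1-w_0^2+4\varrho w)}{4\,[(1-p)(1-pw^2)+p\varrho^2]} .
\]
Let $\zeta_0$ be the value of $\zeta$ for $\varrho=0$ and the same $u$. Put
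\[
z=\arsinh\frac{\zeta_0}{w_0}=\frac12\ln\frac{\beta-w_0^2}{(\beta-1)w_0^2}.
\]
By~\eqref{eq:ids}, $4pw_0z=B_\beta'(u)$. So it suffices to prove $w\arsinh(\zeta/w)\ge w_0z$.
With $r=w_0/w\ge1$, this reads $\sinh(rz)\le\zeta/w$.

The hypothesis gives $w\ge1/2$. Hence $rz\le w_0\ln(3/(2w_0^2))\le\sqrt6/e<1$. On $(0,1]$ we have
$y\coth y\le1+y^2/3\le4/3$, so $y^{-4/3}\sinh y$ decreases there. Therefore
\[
\sinh(rz)\le r^{4/3}\sinh z=r^{1/3}\zeta_0/w ,
\]
and it remains to show that $\zeta^2/\zeta_0^2\ge r^{2/3}$. Since $w_0\ge\frac12+\varrho$ and
$p\le\frac13$,
\begin{gather*}
\frac{1-w_0^2+4\varrho w}{1-w_0^2}\ge1+\frac{2\varrho}{3/4-\varrho}
\ge1+\frac83\varrho+\frac{32}9\varrho^2
\ge\Big(1+\frac98\varrho\Big)\Big(1+\frac43\varrho\Big),\\
\frac{(1-p)(1-pw^2)+p\varrho^2}{(1-p)(1-pw_0^2)}
\le1+\frac12\Big(w_0^2-w^2+\frac32\varrho^2\Big)\le1+\frac98\varrho .
\end{gather*}
Thus $\zeta^2/\zeta_0^2\ge1+\frac43\varrho\ge(1+2\varrho)^{2/3}\ge r^{2/3}$.
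\end{proof}

We now turn to the largest and the $n$th largest singular values of $\Hf$ itself.

\begin{corollary}\label{cor:sv}
Let $N\ge n$, $s\in(0,n]$ and $s'=\min\{s,n/3\}$. For all $u>0$,
\[
\pr\Big(s_1(\Hf)\ge\sqrt{N/n}+1+u\Big)\le ne^{-s'u^2},\qquad
\pr\Big(s_n(\Hf)\le\sqrt{N/n}-1-u\Big)\le ne^{-s'u^2/3}.
\]
\end{corollary}
\begin{proof}
We first show that, for every $V$ and every $\eps>0$,
\begin{equation}\label{eq:botall}
\pr\big(s_d(V)\le1-\varrho-\eps\big)\le d\,e^{-n\eps^2/(3\beta)} .
\end{equation}
We may assume $\eps\le1-\varrho$. Apply~\eqref{eq:botw} with $\eps/2$ in place of $\eps$. In
that integral $w\ge u$ and $\zeta\ge(1-w_0^2)/2\ge3u/4$. The function $w\arsinh(\zeta/w)$
increases in both arguments, so it is at least $u\arsinh(3/4)=u\ln2$. Since $(\ln 2)/2>1/3$,
this gives~\eqref{eq:botall}.

The matrix $\sqrt{n/N}\,\Hf^\top$ has the form~\eqref{eq:ens}, with $N$ rows and the same $q$.
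Apply~\eqref{eq:topG} and~\eqref{eq:botall} to it, with $V=\R^n$ and $\eps=u\sqrt{n/N}$. The
claims follow from $G(\eps)\ge\eps^2/2$ and $n/\nu\ge n/\beta=s'$.
\end{proof}

For comparison, the non-asymptotic bounds of~\cite{DW} place $s_1(\Hf)$ below
$C\sqrt{q/\ln q}\,\sqrt{N/n}$ and $s_n(\Hf)$ above $c\,(\ln q/q)\sqrt{N/n}$. The second of them
requires $n/N$ to be small in terms of $q$.

\subsection{Asymptotic optimality of the bounds}
\begin{proposition}\label{prop:opt}
Let $0<\alpha<1$. The statement of Theorem~\ref{thm:sub} for $q\ge6$ becomes false after any one
of the following changes, even if the constant $2$ is enlarged:
\begin{itemize}
\item[(i)] replacing $I$ by $I/\alpha$;
\item[(ii)] replacing $\varrho$ by $\alpha\varrho$ in the distortion;
\item[(iii)] replacing the prefactor $d$ by $d^\alpha$.
\end{itemize}
\end{proposition}
\begin{proof}
For (i), take $d=1$, fix any $q\ge6$ and $\eps$, and let $n\to\infty$ in Theorem~\ref{thm:main}.
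In the other two cases let $V$ be spanned by $d$ coordinate vectors.

For (ii), fix $q$, put $\eps=(1-\alpha)/8$, and let $n\to\infty$ with $d/n\to1/16$. The Bai--Yin
law gives $s_1(V)\to5/4>1+\alpha/4+\eps$, whereas $de^{-nI}\to0$.

For (iii), fix $\eps<1/2$, $s$ and $d$, and let $n\to\infty$. Then $\varrho\to0$ and $nI\to sh$,
where $h=\ell\ln\ell-\ell+1$. The numbers of nonzeros in the $d$ columns converge to independent
Poisson variables of mean $s$. So the lower limit of the failure probability is at least
$1-(1-\pi_s)^d$, where $\pi_s=\pr(\mathrm{Poisson}(s)<\ell s)$. For $d=\lceil1/\pi_s\rceil$ this
is at least $1-1/e$. By Cram\'er's theorem $\pi_s=e^{-sh+o(s)}$, so $d^\alpha e^{-sh}\to0$ as
$s\to\infty$.
\end{proof}

\begin{remark}
For $q\le6$ we have $\nu=2$, and the exponent in~\eqref{eq:top} is the large deviation rate of
the top eigenvalue of a real Gaussian Wishart matrix. Guionnet and Husson~\cite{GH} showed that
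this rate is asymptotically exact for a class of entries that includes these values of $q$.
Inequality~\eqref{eq:top} attains it in fixed dimensions and on every subspace.
\end{remark}

\section{Conclusion}
Up to an absolute constant factor, the worst-case failure probability of an $s$-hashing-like
matrix is accounted for by two events: the contraction of a coordinate vector and the expansion
of a flat vector. For $s\le n/3$ the first event decides the matter. Passing to a
$d$-dimensional subspace then costs the Bai--Yin term $\sqrt{(d-1)/n}$ in the distortion and a
factor $d$ in the probability.

Two questions are not settled here. One is whether Theorem~\ref{thm:sub} holds with the exponent
$I(q,\eps)$ when $q<6$ and $d\ge2$. The other is to find the exact exponent for matrices with
exactly $s$ nonzeros per column.

\section*{Appendix}
Both computations use the fact that $(b-\ell)/(b-1)=1+\eps$ when $b=3-\eps$.

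\medskip\noindent{\it Proof of Proposition~\ref{prop:rates}(i).}
Let $F(\eps)=(3-\eps)(B_{3-\eps}(\eps)-G(\eps))$. Then
\[
F(\eps)=2(1-\eps)^2\ln(1-\eps)+(5-\eps^2)\ln(1+\eps)-3\eps-\frac{\eps^2}2+\frac{\eps^3}2 ,
\]
and $F(0)=F'(0)=F''(0)=0$. On $[0,1/2]$,
\[
F^{(4)}(\eps)=-\frac4{(1-\eps)^2}-\frac{24-4(1+\eps)-2(1+\eps)^2}{(1+\eps)^4}<0 .
\]
So $F(\eps)/\eps^3=\frac12\int_0^1(1-v)^2F'''(v\eps)\,dv$ decreases. Finally,
$F(1/2)=\frac{19}4\ln\frac32-\frac12\ln2-\frac{25}{16}>0.016$. \qed

\medskip\noindent{\it Proof of~\eqref{eq:app}.}
Since $\tau\le\eps$, and $1/k\ge2^{1-k}$ for $k\ge2$,
\[
(3-\tau)\lambda\ge(3-\tau)\lambda_{3-\tau}(\tau)=\ln\frac{1+\tau}{(1-\tau)^2}
\ge3\tau+\sum_{k\ge2}2^{1-k}\tau^k=\frac{(3-\tau)\tau}{1-\tau/2}.
\]
Thus $\tau/\lambda\le1-\tau/2$. The claim is trivial for $z>z_0$. For $0\le z\le z_0$, it
suffices to bound $\Lambda=(z_0-z)(\tau z+3-\frac32\tau)$ by $m_0$.

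If $\tau\le1/10$, then $z_0\le22.2$ and $\Lambda\le\tau z_0^2/4+3z_0<80$.
If $1/10\le\tau\le1/2$, then $z_0\le23$, and the arithmetic--geometric mean inequality gives
\[
\Lambda\le\frac{(3+21.5\,\tau)^2}{4\tau}\le85.25+19\tau\le90+19\tau^2\le m_0 .
\]
The second inequality compares a convex function with an affine one, so it is enough to check
the endpoints. There it reads $66.30625\le87.15$ and $94.53125\le94.75$. The third inequality is
$19(\tau-\frac12)^2\ge0$. \qed

\end{document}
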